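\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\calC}{\mathcal C}
\newcommand{\calU}{\mathcal U}
\newcommand{\calA}{\mathcal A}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Dmag}{D_{\rm mag}}
\newcommand{\Dair}{D_{\rm air}}
\newcommand{\Dfer}{D_{\rm fer}}
\newcommand{\Dgap}{D_{\rm gap}}
\newcommand{\Dstat}{D_{\rm stat}}

\begin{document}
\title{Boundary distances and the optimal design of rotating electric machines with a thin air gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the global maximization of the average torque of an electric motor over the layouts of iron and air in its rotor, with no restriction on their topology. The physical model is the nonlinear, time periodic eddy current problem, with permanent magnets and an arbitrary stator. We consider the regime where the air gap is thin, the holes of the rotor are sufficiently wide in comparison, and the iron is very permeable until it saturates. We first prove that, in the limit, a layout acts on the machine only through its boundary distance: the least length of iron met by a path joining two boundary points of the design region. We then determine which boundary distances can be produced. Their closure is an explicit convex set, defined by domination by the distance of the solid rotor and by a four-point inequality. As a consequence, the best achievable torque converges to the maximum of a continuous functional over a compact convex set of functions of two boundary points. It is approached by connected iron rotors pierced by finitely many straight slits. For a sinusoidal winding, we calculate the global optimum in several regimes.
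\end{abstract}

\maketitle
\hrule
\tableofcontents
\hrule

\section{Introduction}

\noindent The rotor of a synchronous motor turns because it lets the magnetic flux through more easily in some positions than in others, or because the field of the stator drags its magnets along. Both effects depend on how the iron of the rotor is perforated. The choice of these holes has occupied engineers at least since \cite{Kostko}, and it is now often entrusted to shape and topology optimization algorithms, see e.g. \cite{GKD,GLLMS}. In particular, Cesarano, Dapogny and Gangl \cite{CDG} have treated a model which combines the saturation of iron, the rotation of the geometry and the eddy currents in the magnets. They prove its well-posedness, calculate shape derivatives, and improve a given rotor by gradient descent.

Such methods are local. They do not tell which behaviors are within the reach of a rotor, nor how much torque the best one can deliver. For linear conductors, questions of this kind are answered by the homogenization method \cite{Allaire}, which rests on an explicit description of all the mixtures of two materials. For nonlinear materials, the works \cite{MS,Pedregal,Raitums} study the response to one applied field. A rotor facing a slotted stator, however, sees a different field at every instant, and a single layout has to serve for all of them. We are not aware of any explicit relaxation of this nonlinear, time dependent design problem.

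The present article provides one, in the asymptotic regime underlying the magnetic circuit picture of a machine. The width $\delta$ of the air gap tends to $0$, and the reluctance of unsaturated iron is negligible against that of the gap. Saturation, magnets, eddy currents and the shape of the stator all survive in the limit. Ideally saturable iron is a classical engineering model \cite{Byrne}; here it is derived from the equations of \cite{CDG}, along sequences of designs which may become arbitrarily complex.

The leading idea is simple. In suitable units, iron carries at most one unit of flux per unit length, and air carries none. The flux passing between two points $x$, $y$ of the boundary of the design region $\omega$ is thus limited by the least length of iron $d(x,y)$ on a path from $x$ to $y$. Our contributions are the following.
\begin{itemize}
\item The limit torque depends on the layout only through $d$ (Theorem \ref{th.limit}).
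\item A symmetric function $d\geq0$ is a limit of such distances if and only if it does not exceed the distance of the solid rotor and
$$d(x_1,x_2)+d(x_3,x_4)\leq d(x_1,x_3)+d(x_2,x_4)$$
for all $x_1,\dots,x_4$ in cyclic order on $\partial\omega$ (Theorem \ref{th.real}). These conditions are linear in $d$.
\item The optimization over all shapes and topologies therefore relaxes into a problem on a compact convex set of boundary data. This problem has a solution, and the optimal values converge (Theorem \ref{th.relax}).
\end{itemize}

The second statement has several relatives in geometry. Limits of two-phase metrics are known to be described locally by Finsler metrics \cite{BBF,DP}, and the associated gradient constraints occur in the study of dielectric breakdown \cite{GNP}. This local description does not say which boundary distances arise. The four-point inequality is due to Kalmanson \cite{Kalmanson}; it characterizes the distances between boundary vertices of planar graphs with free edge lengths \cite{HLST}. Our difficulty is to realize $d$ inside a prescribed region without ever exceeding the Euclidean length; see \cite{Cossarini,OS} for related discrete questions. Burago and Ivanov \cite{BI} realize small smooth perturbations of the boundary distance of a simple Finsler metric. Our proof borrows from Ivanov \cite{Ivanov} a family of distance-like functions, the cyclic order of their gradients and the use of Stokes' formula. The new ingredient is the minimization of a mean width, which forces these gradients to fill a symmetric convex set.

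We begin with the physical model in Section \ref{sec.model}. Section \ref{sec.geo} contains the characterization of boundary distances, and Section \ref{sec.limit} the asymptotic analysis of the torque. Both are combined in Section \ref{sec.relax}, and an example is worked out in Section \ref{sec.ex}. Section \ref{sec.concl} discusses the scope of the results. Two technical lemmas are postponed to Appendix \ref{app}.

\section{Modeling of an electric machine with a thin air gap}\label{sec.model}

\noindent We use the two-dimensional model of \cite{CDG}. Units are chosen so that the inner radius of the stator, the angular velocity, the reluctivity of air and the saturation flux density of iron all equal $1$. Polar coordinates are denoted by $(r,\varphi)$, and $R_t$ is the rotation with angle $t\in\T:=\R/2\pi\mathbb Z$.

\subsection{Description of the geometry}

\noindent The cross-section of the machine is the disc $D=\{r<R\}$. The stator is $\Dstat=\{1<r<R\}$, and $\Sigma=\{r=1\}$. At rest, and before the gap is cut, $D$ is divided into four measurable sets:
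\begin{itemize}
\item the design region $\omega$, a smooth and simply connected domain;
\item the magnets $\Dmag$, a finite, possibly empty union of Lipschitz domains $D_j$ with disjoint closures;
\item the fixed non magnetic parts $\Dair$, such as slots and coils;
\item the fixed iron parts $\Dfer$.
\end{itemize}
We assume that $\overline\omega$ and $\overline{\Dmag}$ lie in a disc $\{r<\rho\}$ with $\rho<1$. We also assume that $\Dfer$ contains the \emph{rim} $\{\rho<r<1\}$ and a layer $\{x\notin\omega:\ \mathrm{dist}(x,\omega)\leq s_0\}\subset\{r<\rho\}$, $s_0>0$. Both may be as thin as desired, and a multiply connected design region is brought into this setting by adding thin iron ribs. The distribution of iron and air in the stator is arbitrary.

The iron in $\Dgap=\{1-\delta<r<1\}$, where $0<\delta<(1-\rho)/2$, is then replaced by air. A \emph{design} is an iron region $\Omega=\omega\setminus\Omega_a$, where the air region $\Omega_a\subset\omega$ is open. At time $t$, everything inside $\Sigma$ has been rotated by $R_t$; we write $\omega(t)$, $\Dfer(t)$, etc. for the resulting sets.

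Let $\calU_\ell$ be the class of designs such that $\Omega_a$ is a union of open discs with radius $\ell$. We shall use a minimum feature size $\ell_\delta$ satisfying
\begin{equation}\label{eq.ell}
\ell_\delta\to0\quad\text{and}\quad \delta^{1/6}/\ell_\delta\to0\quad\text{as }\delta\to0.
\end{equation}
A \emph{slit design} is one where $\Omega_a$ consists of the $\kappa$-neighborhoods of finitely many segments, for some $\kappa>0$, with disjoint closures contained in $\omega$. Its iron region is connected. Every slit design, and every design with a smooth air region, belongs to $\calU_{\ell_\delta}$ for small $\delta$.

\subsection{The magneto-quasi-static problem and the torque}

\noindent The reluctivity of iron is a continuous, nondecreasing function $\hat\nu_\delta:[0,\infty)\to(0,1]$ such that $s\mapsto s\hat\nu_\delta(s)$ is Lipschitz, and
\begin{equation}\label{eq.nu}
\hat\nu_\delta(s)=o(\delta)\ \text{ for each fixed }s<1,\qquad s\hat\nu_\delta(s)\geq s-1\ \text{ for all }s\geq0.
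\end{equation}
The first condition says that unsaturated iron has a much smaller reluctance than the gap, and the second that its magnetization never exceeds $1$. An example is $\hat\nu_\delta(s)=\max(\delta^2,1-1/s)$. The energy density is
$$W(t,x,\xi)=\int_0^{|\xi|}s\hat\nu_\delta(s)\dd s\ \text{ in iron},\qquad \frac{|\xi|^2}2\ \text{ in air},\qquad \frac{\nu_m}2|\xi-m(t,x)|^2\ \text{ in the magnets}.$$
Here $\nu_m>0$, and $m=R_tm_j$ on $D_j(t)$, where $m_j$ is the remanence of the $j$th magnet rotated by a right angle. We assume $|m_j|\leq1$, and set $m=0$ outside the magnets. The conductivity $\sigma$ equals a constant $\sigma_m\geq0$ on $\Dmag(t)$ and vanishes elsewhere. The impressed current is any $f\in H^1(\T;H^1(\Dstat)^*)$, which covers coils and current sheets.

Let $Q=\T\times D$ and $V=L^2(\T;H^1_0(D))$. We write $\|\cdot\|$ for the norm of $V$ and $\langle\cdot,\cdot\rangle$ for the pairing between $V^*$ and $V$. The potential $u$ solves
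\begin{equation}\label{eq.state}
\delta\sigma\dot u-\mathrm{div}\,H=\delta f\ \text{ in }Q,\qquad H:=\nabla_\xi W(t,x,\nabla u),
\end{equation}
where $\dot u=\partial_tu+\partial_\varphi u$ is the time derivative in the frame of the rotor. A current of order $\delta$ is what it takes to drive a flux of order $1$ across the gap. The scaling of the conductivity keeps the eddy currents at the same order.

Since $s\mapsto s\hat\nu_\delta(s)$ is Lipschitz and strongly monotone, \cite[Theorem 4.1]{CDG} states that \eqref{eq.state} has a unique solution $u\in V$ with $\sigma\dot u\in V^*$. If $\sigma\equiv0$, the same follows from convex minimization at each time. Our objective is the work of the torque over one revolution, divided by $\delta$. By Arkkio's formula, as used in \cite{CDG}, it reads
\begin{equation}\label{eq.J}
J_\delta(\Omega)=-\frac1{\delta^2}\int_\T\int_{\Dgap}\partial_ru\,\partial_\varphi u\dd x\dd t.
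\end{equation}
Throughout, constants $C$ are independent of $\delta$ and of the design.

\section{Characterization of the boundary distances of a rotor}\label{sec.geo}

\noindent This section is purely geometric. After stating the result, we recall a property of Finsler metrics in Section \ref{sec.finsler}. We then approximate a given function by Finsler distances in Section \ref{sec.fill}, and Finsler distances by slit designs in Section \ref{sec.slits}.

\subsection{The convex set of boundary distances}

\noindent For a design $\Omega$ and $p,q\in\overline\omega$, let
$$d_\Omega(p,q)=\inf_\gamma\int_{\{\gamma(s)\notin\Omega_a\}}|\gamma'(s)|\dd s,$$
where $\gamma$ runs over the Lipschitz paths from $p$ to $q$ in $\overline\omega$. In particular, $d_\omega$ is the intrinsic distance of $\overline\omega$. The \emph{boundary distance} of $\Omega$ is the restriction of $d_\Omega$ to $\partial\omega\times\partial\omega$, which we denote by the same symbol.

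We parametrize $\partial\omega$ counterclockwise and at constant speed by $\R/2\pi\mathbb Z$. Let $\K$ be the set of symmetric functions $d$ on $\partial\omega\times\partial\omega$ such that $0\leq d\leq d_\omega$ and
\begin{equation}\label{eq.K}
d(x_1,x_2)+d(x_3,x_4)\leq d(x_1,x_3)+d(x_2,x_4)\quad\text{whenever }x_1\leq x_2\leq x_3\leq x_4\leq x_1+2\pi.
\end{equation}
The case $x_3=x_4$ is the triangle inequality, so these functions are equi-Lipschitz. Hence $\K$ is convex, and compact for the uniform norm.

\begin{theorem}\label{th.real}
The boundary distance of every design belongs to $\K$. Conversely, every element of $\K$ is a uniform limit of boundary distances of slit designs.
\end{theorem}

The first assertion is elementary: a path from $x_1$ to $x_3$ meets any path from $x_2$ to $x_4$, and reconnecting them at a common point gives \eqref{eq.K}.

For the converse, we may replace $d$ by $(1-\e)d+2\alpha|\sin\frac{y-x}2|$, with $0<\alpha\ll\e\ll1$. It is thus enough to treat those $d\in\K$ such that $d\leq\lambda_0d_\omega$ for some $\lambda_0<1$ and, for $x<x'\leq y<y'\leq x+2\pi$,
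\begin{equation}\label{eq.strict}
d(x,y)+d(x',y')-d(x',y)-d(x,y')\geq\frac\alpha2\int_x^{x'}\!\!\int_y^{y'}\sin\frac{s'-s}2\dd s'\dd s>0.
\end{equation}
We fix such a function $d$. The theorem will follow from Proposition \ref{prop.fill} and Lemma \ref{lem.slits}.

\subsection{Technical preliminaries about Finsler metrics}\label{sec.finsler}

\noindent By a \emph{Finsler metric} we mean a family of norms $F(p,\cdot)$ on $\R^2$, smooth on $\overline\omega\times(\R^2\setminus\{0\})$, such that $\nabla_\xi^2F^2$ is positive definite. Let $d_F$ be the induced length distance on $\overline\omega$, and let
$$K(p)=\{a\in\R^2:\ a\cdot\xi\leq F(p,\xi)\text{ for all }\xi\}.$$
We use the following standard facts, see \cite[\S2]{Ivanov}. Shortest paths exist; inside $\omega$ they are smooth geodesics, locally determined by their initial velocity. If $g$ is $1$-Lipschitz for $d_F$, then $\nabla g(p)\in K(p)$ wherever $g$ is differentiable. If $F(p,\xi)=1$, there is a unique $a\in K(p)$ with $a\cdot\xi\geq1$, and the \emph{Legendre map} $\xi\mapsto a$ is an orientation preserving diffeomorphism from $\{F(p,\cdot)=1\}$ onto the strictly convex curve $\partial K(p)$.

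For $x\in\partial\omega$, we introduce the function
\begin{equation}\label{eq.g}
g_x(p)=\max_{y\in\partial\omega}\big(d(x,y)-d_F(p,y)\big),
\end{equation}
which is $1$-Lipschitz for $d_F$. The next lemma adapts \cite[\S5]{Ivanov}, where $d$ comes from a metric with minimizing geodesics.

\begin{lemma}\label{lem.cyclic}
Let $x_1<\dots<x_N<x_1+2\pi$, and let $p\in\omega$ be a point where all the $g_{x_i}$ are differentiable. Then the vectors $a_i=\nabla g_{x_i}(p)$ lie on $\partial K(p)$, and the sequence $a_1,\dots,a_N,a_1$ runs counterclockwise at most once around this curve. Consecutive terms may coincide.
\end{lemma}

\begin{proof}
Choose a maximizer $y_i\in[x_i,x_i+2\pi]$ in \eqref{eq.g}, and set $x_{N+1}=x_1+2\pi$, $y_{N+1}=y_1+2\pi$. Maximality gives
$$d(x_i,y_i)+d(x_{i+1},y_{i+1})\geq d(x_i,y_{i+1})+d(x_{i+1},y_i).$$
If $y_{i+1}<y_i$, this contradicts \eqref{eq.strict}. Hence $y_1\leq\dots\leq y_N\leq y_1+2\pi$.

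Let $\gamma_i$ be a unit speed shortest path from $p$ to $y_i$. Then $g_{x_i}(\gamma_i(s))\geq g_{x_i}(p)+s$, so that $a_i\cdot\gamma_i'(0)\geq1$. Thus $a_i$ is the Legendre image of the initial velocity of \emph{every} shortest path from $p$ to $y_i$. If $\gamma_i$ meets $\gamma_j$ away from $p$, following first $\gamma_j$ and then $\gamma_i$ gives another such path, and so $a_i=a_j$.

If $a_i,a_j,a_k$ are distinct and $i<j<k$, the three paths therefore meet only at $p$. By the Jordan curve theorem, their initial velocities have the same cyclic order as their endpoints. Hence $a_i,a_j,a_k$ are in counterclockwise order. In particular, no cyclic subsequence has the form $a,b,a,c$ with $a,b,c$ distinct.

It remains to exclude $a_i=a_k\neq a_j=a_l$ with $i<j<k<l$. In this case $\gamma_i$ and $\gamma_k$ share an initial arc, so $(\gamma_i\cup\gamma_k)\setminus\{p\}$ contains a path from $y_i$ to $y_k$. Likewise, $(\gamma_j\cup\gamma_l)\setminus\{p\}$ contains a path from $y_j$ to $y_l$. These two paths are disjoint although their endpoints alternate on $\partial\omega$, which is impossible.
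\end{proof}

\subsection{Approximation by Finsler metrics}\label{sec.fill}

\begin{proposition}\label{prop.fill}
The function $d$ is a uniform limit of boundary distances of Finsler metrics satisfying $F(p,\xi)\leq\mu|\xi|$ for some $\mu<1$.
\end{proposition}

\begin{proof}
The argument has three steps.\par\medskip

\noindent\textit{Step 1: We select an almost smallest metric whose boundary distance dominates $d$.}\par\medskip

\noindent Let $\mathcal D\subset\partial\omega$ be the set of dyadic multiples of $2\pi$. For $\lambda\in(\lambda_0,1)$, let $\calA(\lambda)$ be the set of measurable fields of seminorms $F(p,\xi)\leq\lambda|\xi|$ with the following property: for all $x,y\in\mathcal D$, there is a Lipschitz function $g$ on $\overline\omega$ such that
\begin{equation}\label{eq.calib}
|\nabla g(p)\cdot\xi|\leq F(p,\xi)\ \text{ for a.e. }p\text{ and all }\xi,\qquad g(y)-g(x)\geq d(x,y).
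\end{equation}
This set contains $\lambda|\xi|$, as is seen by taking $g=\lambda d_\omega(x,\cdot)$. Define
$$\Phi(F)=\int_\omega\int_{\{|\xi|=1\}}F(p,\xi)\dd\xi\dd p,\qquad \Phi_\lambda=\inf_{F\in\calA(\lambda)}\Phi(F).$$
The function $\lambda\mapsto\Phi_\lambda$ is nonincreasing, and we fix a point $\lambda$ where it is continuous.

Let $0<\eta<(1-\lambda)/2$. Choose $F_0\in\calA(\lambda)$ with $\Phi(F_0)\leq\Phi_\lambda+\eta$, and $\chi\in C_c^\infty(\omega;[0,1])$ with $\int_\omega(1-\chi)\leq\eta$. Extend $F_0$ by $0$, and let $F_s$ be its mollification at scale $s$, both in $p$ and over rotations of $\xi$. Then
$$F=\chi F_s+\big((1-\chi)\lambda+\eta\big)|\xi|$$
is a Finsler metric. If $g$ satisfies \eqref{eq.calib} for $F_0$ and $g_s$ is its mollification, the function $\widetilde g=\chi g_s+(1-\chi)g$ equals $g$ on $\partial\omega$, and
$$|\nabla\widetilde g\cdot\xi|\leq\chi F_s+(1-\chi)\lambda|\xi|+s(1+\|\nabla\chi\|_\infty)|\xi|.$$
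For $s$ small, independently of $g$, the right-hand side is at most $F$. As $F$ is continuous, $\widetilde g$ is then $1$-Lipschitz for $d_F$. Since $\mathcal D$ is dense, we have obtained
\begin{equation}\label{eq.F}
F\leq(\lambda+\eta)|\xi|,\qquad d_F\geq d\ \text{ on }\partial\omega\times\partial\omega,\qquad\Phi(F)\leq\Phi_\lambda+C\eta.
\end{equation}

\noindent\textit{Step 2: We show that the gradients of the functions $g_x$ almost generate $K(p)$.}\par\medskip

\noindent By \eqref{eq.F} and the triangle inequality, the functions \eqref{eq.g} satisfy $g_x=d(x,\cdot)$ on $\partial\omega$. Set
$$\psi(p,\xi)=\sup_{x\in\mathcal D}\nabla g_x(p)\cdot\xi\leq F(p,\xi),\qquad F^\flat(p,\xi)=\tfrac12\big(\psi(p,\xi)+\psi(p,-\xi)\big).$$
The field $F^\flat$ consists of seminorms, and it satisfies \eqref{eq.calib} with $g=\frac12(g_x-g_y)$. Therefore $F^\flat\in\calA(\lambda+\eta)$. The key point is that $\Phi$ is unchanged by this symmetrization, so that
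$$\Phi(\psi)=\Phi(F^\flat)\geq\Phi_{\lambda+\eta}.$$
Let $N$ be a power of $2$, let $x_i=2\pi i/N$, and define
$$\psi_N(p,\xi)=\max_i\nabla g_{x_i}(p)\cdot\xi,\qquad\Delta_N(p)=\max_{|\xi|=1}(F-\psi_N)(p,\xi).$$
On the unit circle, $(F-\psi_N)(p,\cdot)$ takes values in $[0,2]$ and is $2$-Lipschitz. Its integral is therefore at least $\Delta_N(p)^2/2$. As $\psi_N$ increases to $\psi$, we obtain
\begin{equation}\label{eq.Delta}
\limsup_{N\to\infty}\int_\omega\Delta_N^2\dd p\leq2\big(\Phi_\lambda-\Phi_{\lambda+\eta}+C\eta\big)=:\e(\eta),
\end{equation}
and $\e(\eta)\to0$ as $\eta\to0$.\par\medskip

\noindent\textit{Step 3: We transfer this estimate to the boundary.}\par\medskip

\noindent Let $G_i=d_F(x_i,\cdot)-g_{x_i}$ and $Z_i=g_{x_{i+1}}-g_{x_i}$. By Lemma \ref{lem.cyclic}, for a.e. $p$, the vectors $a_i=\nabla g_{x_i}(p)$ are the successive vertices of a possibly degenerate convex polygon. It lies in the unit disc, so its perimeter is at most $2\pi$. Let $n_i$ be the image of $a_{i+1}-a_i$ under the clockwise quarter turn. This is an outer normal to the corresponding edge, or zero, whence $a_i\cdot n_i=\psi_N(p,n_i)$. Since $\nabla d_F(x_i,\cdot)\in K(p)$,
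$$\sum_i\det(\nabla G_i,\nabla Z_i)=\sum_i\nabla G_i\cdot n_i\leq\sum_i(F-\psi_N)(p,n_i)\leq2\pi\Delta_N(p).$$
Stokes' formula for Lipschitz functions now gives
$$\sum_i\int_{\partial\omega}G_i\dd Z_i\leq2\pi\int_\omega\Delta_N\dd p.$$
On $\partial\omega$, we have $G_i=(d_F-d)(x_i,\cdot)\geq0$ and $Z_i=d(x_{i+1},\cdot)-d(x_i,\cdot)$. The arc $[x_i,x_{i+1}]$ contributes $O(N^{-2})$ to the $i$th integral. On the complementary arc, \eqref{eq.strict} shows that
$$Z_i'(y)\geq\frac\alpha2\int_{x_i}^{x_{i+1}}\sin\frac{y-x}2\dd x.$$
Letting $N\to\infty$ and using \eqref{eq.Delta}, we arrive at
$$\frac\alpha2\int_0^{2\pi}\!\!\int_0^{2\pi}(d_F-d)(x,y)\Big|\sin\frac{y-x}2\Big|\dd x\dd y\leq C\sqrt{\e(\eta)}.$$
The functions $d_F-d$ are nonnegative and equi-Lipschitz, so they converge uniformly to $0$ as $\eta\to0$.
\end{proof}

\subsection{From Finsler metrics to slit designs}\label{sec.slits}

\noindent As in the approximation results for two-phase metrics \cite{DP}, we modify the medium along finitely many almost shortest paths.

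\begin{lemma}\label{lem.slits}
Let $F$ be a Finsler metric with $F\leq\mu|\xi|$, $\mu<1$. Its boundary distance is a uniform limit of boundary distances of slit designs.
\end{lemma}

\begin{proof}
All these functions are equi-Lipschitz, so it suffices to approximate $d_F$ on a finite set $Y\subset\partial\omega$. Let $\e>0$. Join each pair $x,y\in Y$ by a polygonal line with $F$-length at most $d_F(x,y)+\e$, lying in $\omega$ except for its ends. We put these lines in general position. Remove short arcs, of total length at most $\e$, around their ends, vertices and crossings. There remain finitely many closed segments, at distance at least some $\tau>0$ from each other and from $\partial\omega$.

Divide each segment into consecutive pieces $[p,q]$ of length at most $s:=(1-\mu)\tau/2$. On each piece, let $p'$ be the point such that $|p-p'|=d_F(p,q)$. The slits $[p',q]$ are pairwise disjoint; let $M$ be their number. We take for $\Omega_a$ their $\kappa$-neighborhood, with $\kappa$ small. Following the polygonal lines, we see that $d_\Omega\leq d_F+2\e$ on $Y\times Y$.

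For the lower bound, fix $x\in Y$ and let $G=d_F(x,\cdot)$. Define $\widetilde G=G$ on $\partial\omega$. On each piece, let $\widetilde G$ vary affinely from $G(p)$ to $G(q)$ along $[p,p']$ and be constant on the slit. Then $|\widetilde G-G|\leq s$, and $\widetilde G$ is $1$-Lipschitz for $d_\omega$ on $\partial\omega$ and on each segment. For $z,z'$ in two different sets among these,
$$|\widetilde G(z)-\widetilde G(z')|\leq\mu\,d_\omega(z,z')+2s\leq d_\omega(z,z').$$
Thus $\widetilde G$ has a $1$-Lipschitz extension to $(\overline\omega,d_\omega)$, whose oscillation on each hole is at most $2\kappa$. Along a path from $x$ to $y\in Y$, skip from the first to the last visit of the first hole met, and repeat. Each hole is used at most once, so
$$d_F(x,y)=\widetilde G(y)-\widetilde G(x)\leq d_\Omega(x,y)+2\kappa M.$$
Choosing $2\kappa M\leq\e$ completes the proof of the lemma, and that of Theorem \ref{th.real}.
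\end{proof}

\section{Calculation of the limit of the torque}\label{sec.limit}

\noindent We return to the evolution problem \eqref{eq.state}. Its limit is presented in Section \ref{sec.limpb}. The torque \eqref{eq.J} is a singular quadratic expression, and the field may oscillate in the design region. We deal with this thanks to an energy inequality, proved in Section \ref{sec.ineq}, before passing to the limit in Section \ref{sec.proof}.

\subsection{The limit problem}\label{sec.limpb}

\noindent For $d\in\K$ and $0<\lambda\leq1$, let $\calC_d^\lambda$ be the convex set of measurable functions $v(t,x)$ such that, for a.e. $t\in\T$, the function $v(t,\cdot)$ is Lipschitz on $\overline D\setminus\omega(t)$, vanishes on $\partial D$, and satisfies
\begin{gather}
|\nabla v|\leq\lambda\ \text{ a.e. in }\Dfer(t),\qquad\nabla v=m\ \text{ a.e. in }\Dair(t)\cup\Dmag(t),\label{eq.C1}\\
|v(t,R_tx)-v(t,R_ty)|\leq\lambda\,d(x,y)\ \text{ for all }x,y\in\partial\omega.\label{eq.C2}
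\end{gather}
We set
$$\K_\lambda=\{d\in\K:\ \calC_d^\lambda\neq\emptyset\},\qquad\K_{\rm ad}=\bigcup_{\lambda<1}\K_\lambda.$$
The condition $d\in\K_\lambda$ means that, in every position, the flux of the magnets can close through the iron using at most the fraction $\lambda$ of its capacity. Without magnets, $v=0$ is admissible and $\K_\lambda=\K$.

The limit problem is to find $u\in\calC_d^1$, with $\sigma\dot u\in L^2(Q)$, such that
\begin{equation}\label{eq.VI}
\forall v\in\calC_d^1,\qquad\int_{\T\times\Sigma}\partial_\varphi u\,\partial_\varphi(v-u)\dd\varphi\dd t\geq\langle f-\sigma\dot u,v-u\rangle.
\end{equation}
The pairing makes sense because it involves only the stator and the magnets. The gap has become a tangential energy on $\Sigma$, as is usual for thin layers \cite{PS}, and the interior of the design region has disappeared.

\begin{theorem}\label{th.limit}
Let $d\in\K_{\rm ad}$. Then \eqref{eq.VI} has a solution. The flux density $\partial_\varphi u|_\Sigma$, the eddy current $\sigma\dot u$ and the number
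\begin{equation}\label{eq.J0}
J_0(d):=-\langle\partial_tf,u\rangle-\int_Q\sigma|\dot u|^2\dd x\dd t
\end{equation}
are the same for all solutions. Moreover, let $\delta\to0$ along any sequence, and let $\Omega_\delta\in\calU_{\ell_\delta}$ be designs whose boundary distances converge uniformly to $d$. Then $J_\delta(\Omega_\delta)\to J_0(d)$.
\end{theorem}

Formula \eqref{eq.J0} is the electrical energy supplied minus the Joule losses. We first compare solutions of \eqref{eq.VI}.

\begin{lemma}\label{lem.unique}
If $u$ and $w$ solve \eqref{eq.VI}, then $\partial_\varphi u=\partial_\varphi w$ on $\T\times\Sigma$, $\langle f-\sigma\dot u,w-u\rangle=0$ and $\sigma\dot u=\sigma\dot w$.
\end{lemma}

\begin{proof}
Test the inequality for $u$ with $w$, and conversely. By periodicity, $\langle\sigma(\dot u-\dot w),u-w\rangle=0$. Adding the two inequalities gives the first claim and shows that both are equalities, whence the second claim.

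For the third, we may assume $\sigma_m>0$. On $D_j(t)$, the difference $u-w$ is a constant $z_j(t)$, with $z_j\in H^1(\T)$. Let $k\geq0$, and let $\theta=(u-w-k)_+$ on a time interval, $\theta=0$ elsewhere. On this interval, $u-\theta=\min(u,w+k)$ and $w+\theta=\max(w,u-k)$, so both functions belong to $\calC_d^1$. Using them as test functions and adding, we get $\langle\sigma(\dot u-\dot w),\theta\rangle\leq0$. Thus
$$t\mapsto\sum_j|D_j|\,(z_j(t)-k)_+^2$$
is nonincreasing, hence constant by periodicity. The positive values among the $z_j(t)$ are the points $k>0$ where this sum is not twice differentiable in $k$. Their set is therefore independent of $t$. The same holds for the negative values, by symmetry. Being continuous with finite range, each $z_j$ is constant.
\end{proof}

\subsection{An energy inequality involving the torque}\label{sec.ineq}

\noindent Here $\delta$ and $\Omega$ are fixed, and $u$ solves \eqref{eq.state}. We set
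$$E_\delta(v)=\frac1\delta\int_QW(t,x,\nabla v)\dd x\dd t,\qquad X_\delta=\frac1\delta\int_QH\cdot(\nabla u-m)\dd x\dd t.$$
By convexity, the integrand of $X_\delta$ is at least $W(t,x,\nabla u)\geq0$.

Fix a smooth function $\zeta(r)$, equal to $1$ for $r\leq\rho$ and to $0$ for $r\geq(1+\rho)/2$. For $v\in V$ and $h\in\R$, define
$$v^h(t,r,\varphi)=v\big(t+h,r,\varphi+h\zeta(r)\big).$$
This shifts time while following both the rotor and the stator. As in the virtual work method \cite{Coulomb}, the mismatch is absorbed by a shear. We place this shear in the rim rather than in the gap, so that it is independent of $\delta$.

\begin{proposition}\label{prop.ineq}
For all $v\in V$ and $h\in\R$,
\begin{equation}\label{eq.master}
E_\delta(v)-E_\delta(u)\geq\langle f-\sigma\dot u,v^h-u\rangle-hJ_\delta(\Omega)-Ch^2X_\delta.
\end{equation}
Moreover, $\langle\sigma\dot u,u\rangle=0$, $\sigma\dot u\in L^2(Q)$, and
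\begin{equation}\label{eq.bounds}
|J_\delta(\Omega)|\leq CX_\delta,\qquad\int_Q\sigma|\dot u|^2\dd x\dd t\leq C\big(\|u\|+X_\delta\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $S=r\zeta'(r)\,e_r\otimes e_\varphi$. This matrix field is bounded, vanishes outside the iron of the rim, and satisfies $S^2=0$.\par\medskip

\noindent\textit{Step 1: We express the torque in the rim.}\par\medskip

\noindent For a.e. $t$, we have $\mathrm{div}\,H=0$ in $\{\rho<r<1\}$, so $u(t,\cdot)$ minimizes the energy in this annulus for its own boundary values. Let $\zeta_\delta(r)=\min(1,(1-r)/\delta)$, and compare $u$ with $u(t,r,\varphi+s(\zeta-\zeta_\delta)(r))$. The energy density of the annulus is rotation invariant. Differentiating at $s=0$ therefore shows that $(\zeta-\zeta_\delta)'(H\cdot e_r)\,\partial_\varphi u$ has zero integral over the annulus. Hence
\begin{equation}\label{eq.Jrim}
J_\delta(\Omega)=\frac1\delta\int_QH\cdot S\nabla u\dd x\dd t.
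\end{equation}
Since $H$ is a positive multiple of $\nabla u$ in the rim, the first bound in \eqref{eq.bounds} follows.\par\medskip

\noindent\textit{Step 2: We prove \eqref{eq.master}.}\par\medskip

\noindent The change of variables defining $v^h$ preserves the measure and the material phases, and it rotates $m$ along with the magnets. Therefore
$$E_\delta(v)=\frac1\delta\int_QW\big(t,x,(\mathrm I-hS)\nabla v^h\big)\dd x\dd t.$$
Let $W^*$ be the convex conjugate of the energy density of iron. As a function of $|H|^2$, it has derivative $1/(2\hat\nu_\delta(s))$, where $|H|=s\hat\nu_\delta(s)$. It is thus concave in $|H|^2$. With $H'=(\mathrm I+hS^T)H$, this gives, in the rim,
$$W^*(H')\leq W^*(H)+\frac{|H'|^2-|H|^2}{2\hat\nu_\delta(|\nabla u|)}\leq W^*(H)+h\,H\cdot S\nabla u+Ch^2H\cdot\nabla u.$$
As $S^2=0$, we have $(\mathrm I-hS)\xi\cdot H'=\xi\cdot H$. Fenchel's inequality and $W^*(H)=H\cdot\nabla u-W(\nabla u)$ then yield
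$$W\big((\mathrm I-hS)\xi\big)\geq W(\nabla u)+H\cdot(\xi-\nabla u)-h\,H\cdot S\nabla u-Ch^2H\cdot\nabla u.$$
Where $S=0$, this holds without the last two terms, by convexity. We take $\xi=\nabla v^h$, integrate, and use \eqref{eq.state} and \eqref{eq.Jrim}.\par\medskip

\noindent\textit{Step 3: We estimate the eddy currents.}\par\medskip

\noindent In the frame of the rotor, $u^h$ is a plain time translate of $u$ on the magnets. The correlation $h\mapsto\int_Q\sigma uu^h$ is therefore even and of class $C^1$, with derivative $-\langle\sigma\dot u,u^h\rangle$. It follows that $\langle\sigma\dot u,u\rangle=0$, and that the even function $N(h)=\int_Q\sigma|u^h-u|^2$ satisfies $N'(h)=2\langle\sigma\dot u,u^h-u\rangle$.

On the stator, $u^h$ is also a time translate, so $|\langle f,u^h-u\rangle|\leq C|h|\,\|u\|$. For $0<h<1$, we apply \eqref{eq.master} with $v=u$ and $-h$ in place of $h$, and find
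$$N'(h)=-N'(-h)\leq Ch\big(\|u\|+X_\delta\big).$$
Hence $N(h)\leq Ch^2(\|u\|+X_\delta)$. This bound on difference quotients is the second estimate in \eqref{eq.bounds}.
\end{proof}

\subsection{Proof of Theorem \ref{th.limit}}\label{sec.proof}

\noindent Designs $\Omega_\delta$ as in the statement exist, by Theorem \ref{th.real} and because $\ell_\delta\to0$. We take any such sequence, denote by $u_\delta$ the potentials, and set
$$E_0(v)=\frac12\int_{\T\times\Sigma}|\partial_\varphi v|^2\dd\varphi\dd t.$$
For $v\in\calC_d^\lambda$ with $\lambda<1$, Lemma \ref{lem.lift} provides a lifting $L_\delta v\in V$ adapted to $\Omega_\delta$.\par\medskip

\noindent\textit{Step 1: We derive uniform bounds.}\par\medskip

\noindent Let $k_\delta=(|\nabla u_\delta|-1)_+$ in iron, and $k_\delta=|\nabla u_\delta-m|$ elsewhere. By \eqref{eq.nu},
\begin{equation}\label{eq.k}
|\nabla u_\delta|\leq1+k_\delta,\qquad\|k_\delta\|_{L^2(Q)}^2\leq C\delta X_\delta.
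\end{equation}
Fix $z\in\calC_d^\lambda$ and $\lambda<\mu<\mu'<1$, and let $z_\delta=L_\delta z$, so that $|\nabla z_\delta|\leq\mu$ in iron. There, with $s=|\nabla u_\delta|$,
$$H\cdot\nabla(u_\delta-z_\delta)\geq\hat\nu_\delta(s)\,s(s-\mu)\geq(1-\mu/\mu')\,H\cdot\nabla u_\delta-\hat\nu_\delta(\mu'),$$
as is seen by treating $s\geq\mu'$ and $s<\mu'$ separately. In the gap, whose area is $O(\delta)$, the left-hand side is at least $\frac12|\nabla u_\delta|^2-C$. Elsewhere it equals $H\cdot(\nabla u_\delta-m)$. Testing \eqref{eq.state} with $u_\delta-z_\delta$ and using \eqref{eq.nu}, we obtain
$$X_\delta\leq C\big(1+\|u_\delta\|+\|\sigma\dot u_\delta\|_{L^2(Q)}\big).$$
By \eqref{eq.bounds} and \eqref{eq.k}, the right-hand side is at most $C(1+\sqrt{X_\delta})$. Thus $X_\delta$ is bounded, and along a subsequence,
$$u_\delta\rightharpoonup u\ \text{ in }V,\qquad\sigma\dot u_\delta\rightharpoonup\sigma\dot u\ \text{ in }L^2(Q),\qquad E_\delta(u_\delta)\to E_*,\qquad J_\delta(\Omega_\delta)\to J_*.$$

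\noindent\textit{Step 2: We prove that $u\in\calC_d^1$ and $E_0(u)\leq E_*$.}\par\medskip

\noindent Since $k_\delta\to0$ in $L^2(Q)$, the bound $|\nabla u|\leq1$ and the convex constraints \eqref{eq.C1} with $\lambda=1$ hold for the weak limit.

Next, we work in the frame of the rotor, and let $\widetilde u_\delta$ be the spatial mollification of $u_\delta$ at scale $\eta=\delta^{1/3}$. By Lemma \ref{lem.chain}, for $x,y\in\partial\omega$,
$$|\widetilde u_\delta(t,x)-\widetilde u_\delta(t,y)|\leq d_{\Omega_\delta}(x,y)+C\ell_\delta^{-2}\big(\eta+\eta^{-1/2}\|k_\delta(t)\|_{L^2(D)}\big).$$
The last term has norm $O(\ell_\delta^{-2}\delta^{1/3})$ in $L^2(\T)$, which tends to $0$ by \eqref{eq.ell}. The traces of $\widetilde u_\delta$ converge weakly to that of $u$ in $L^2(\T\times\partial\omega)$. Hence $u$ satisfies \eqref{eq.C2} with $\lambda=1$, first for a.e. $x,y$ and then for all of them by continuity.

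Finally, let $b_\delta(t,\varphi)=\delta^{-1}\int_{1-\delta}^1u_\delta\dd r$. It differs from the trace of $u_\delta$ by $O(\sqrt\delta)$ in $L^2(\T\times\Sigma)$, so it converges weakly to the trace of $u$. Jensen's inequality gives $E_0(b_\delta)\leq E_\delta(u_\delta)$, whence $E_0(u)\leq E_*$.\par\medskip

\noindent\textit{Step 3: We pass to the limit in the energy inequality.}\par\medskip

\noindent Let $v\in\calC_d^{\lambda'}$ for some $\lambda'<1$, and apply \eqref{eq.master} to $L_\delta v$. This function equals $v$ on the stator and the magnets, and $E_\delta(L_\delta v)\to E_0(v)$. Also, $\langle\sigma\dot u_\delta,u_\delta\rangle=0=\langle\sigma\dot u,u\rangle$. Therefore, for all $h\in\R$,
\begin{equation}\label{eq.master0}
E_0(v)-E_*\geq\langle f-\sigma\dot u,v^h-u\rangle-hJ_*-Ch^2.
\end{equation}
This extends to every $v\in\calC_d^1$: apply it to $(1-\e)v+\e z$ and let $\e\to0$.

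Taking $h=0$ and $v=u$ gives $E_*=E_0(u)$. Taking $h=0$ and $v$ arbitrary then shows that $u$ minimizes $E_0(v)-\langle f-\sigma\dot u,v\rangle$ over $\calC_d^1$. Thus $u$ solves \eqref{eq.VI}.\par\medskip

\noindent\textit{Step 4: We identify the torque.}\par\medskip

\noindent Let $w$ be any solution of \eqref{eq.VI}. By Lemma \ref{lem.unique}, the inequality \eqref{eq.master0} with $v=w$ reduces to
$$hJ_*\geq\langle f-\sigma\dot w,w^h-w\rangle-Ch^2.$$
We divide by $h$ and let $h\to0$ from either side. This yields
$$J_*=-\langle\partial_tf,w\rangle-\int_Q\sigma|\dot w|^2\dd x\dd t.$$
The left-hand side does not depend on $w$, and the right-hand side does not depend on the subsequence. Hence $J_0(d)$ is well defined, and the whole sequence $J_\delta(\Omega_\delta)$ converges to it.\qed

\section{Relaxation of the optimal design problem}\label{sec.relax}

\noindent We now maximize the torque among the designs which let the flux of the magnets close with a given margin. Fix $\lambda<1$, and assume that the solid rotor has a strictly better margin: $d_\omega\in\K_{\lambda_1}$ for some $\lambda_1<\lambda$. The optimal value is
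\begin{equation}\label{eq.opt}
M_\delta=\sup\big\{J_\delta(\Omega):\ \Omega\in\calU_{\ell_\delta},\ d_\Omega\in\K_\lambda\big\}.
\end{equation}
For a machine without magnets, both the assumption and the constraint $d_\Omega\in\K_\lambda$ hold automatically.

\begin{theorem}\label{th.relax}
The following statements hold.
\begin{enumerate}[(i)]
\item The set $\K_\lambda$ is compact and convex, and $J_0$ is continuous on it. In particular, $J_0$ attains its maximum $M_0$ over $\K_\lambda$.
\item $M_\delta\to M_0$ as $\delta\to0$. If $\Omega_\delta$ is feasible in \eqref{eq.opt} and $M_\delta-J_\delta(\Omega_\delta)\to0$, then every limit point of $d_{\Omega_\delta}$ maximizes $J_0$.
\item For every $\e>0$, there is a slit design $\Omega$, independent of $\delta$, which is feasible and satisfies $J_\delta(\Omega)\geq M_\delta-\e$ for all small enough $\delta$.
\end{enumerate}
\end{theorem}

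\begin{proof}
(i) The constraints \eqref{eq.C1}--\eqref{eq.C2} are jointly convex in $(v,d)$, so $\K_\lambda$ is convex. They also bound $v$, and they are preserved under weak convergence of $v$ and uniform convergence of $d$. Hence $\K_\lambda$ is closed in $\K$.

Let $d_k\to d$ in $\K_\lambda$. By Theorems \ref{th.real} and \ref{th.limit}, there are $\delta_k<1/k$ and $\Omega_k\in\calU_{\ell_{\delta_k}}$ such that
$$\|d_{\Omega_k}-d_k\|_\infty+|J_{\delta_k}(\Omega_k)-J_0(d_k)|\leq1/k.$$
Theorem \ref{th.limit}, applied to this diagonal sequence, gives $J_0(d_k)\to J_0(d)$.

(ii) and (iii). By compactness and Theorem \ref{th.limit}, any sequence of feasible designs with $\delta\to0$ has a subsequence such that $d_{\Omega_\delta}\to d\in\K_\lambda$ and $J_\delta(\Omega_\delta)\to J_0(d)$. Thus $\limsup M_\delta\leq M_0$.

Conversely, let $d^*$ be a maximizer, and choose $v\in\calC_{d^*}^\lambda$ and $v_1\in\calC_{d_\omega}^{\lambda_1}$. For $0<s<1$, set $d_s=(1-s)d^*+sd_\omega$. Since $d_s\leq d_\omega$,
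$$(1-s)\lambda d^*+s\lambda_1d_\omega\leq\lambda_sd_s,\qquad\text{where }\lambda_s:=\lambda-s(\lambda-\lambda_1)<\lambda.$$
The function $(1-s)v+sv_1$ therefore shows that $d_s\in\K_{\lambda_s}$. By Lemma \ref{lem.lift}, every design whose boundary distance is close enough to $d_s$ satisfies $d_\Omega\in\K_\lambda$. Taking $s$ small, and using Theorem \ref{th.real} and (i), we find a slit design with $d_\Omega\in\K_\lambda$ and $J_0(d_\Omega)\geq M_0-\e/2$. It is feasible for small $\delta$, and $J_\delta(\Omega)\to J_0(d_\Omega)$. Together with the previous paragraph, this proves all the assertions.
\end{proof}

\section{An academic example: the sinusoidal reluctance machine}\label{sec.ex}

\noindent We illustrate the relaxed problem on a machine with $n\geq1$ pole pairs. We take $\Dmag=\Dair=\emptyset$, $R\geq2$ and $\omega=\{r<\varrho\}$, with $\varrho<1$. The winding is a rotating current sheet with amplitude $I>0$:
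$$\langle f,v\rangle=-\int_{\T\times\Sigma}\Theta'(\varphi-t)\,v\dd\varphi\dd t,\qquad\Theta(\varphi)=I\cos n\varphi.$$
Let $T(\varrho)=M_0/2\pi$ be the optimal average torque. Define
$$\beta_n=\frac{4n}\pi\int_0^{\pi/2n}\cos s\cos ns\dd s,\qquad b=\min\Big(\frac I{\sqrt2},\beta_n\Big),\qquad\overline T=\pi nb\sqrt{I^2-b^2},$$
$$\underline T=\max_{0\leq\gamma\leq\pi/2}\ 4n^2I\sin\gamma\int_0^{\pi/2n}\cos ns\ \min\big(I\cos\gamma\cos ns,\ \cos s\big)\dd s.$$

\begin{proposition}
We have $T(\varrho)\leq\overline T$ for all $\varrho$, and $\liminf_{\varrho\to1}T(\varrho)\geq\underline T$. Consequently,
$$\lim_{\varrho\to1}T(\varrho)=\frac{\pi nI^2}2\ \text{ if }I\leq\sqrt2,\qquad\lim_{\varrho\to1}T(\varrho)=\pi\sqrt{I^2-1}\ \text{ if }n=1\text{ and }I\geq\sqrt2.$$
For every $n$, both bounds are asymptotic to $\pi n\beta_nI$ as $I\to\infty$.
\end{proposition}

\begin{proof}
In the frame of the rotor, \eqref{eq.VI} is stationary. The flux density $B=\partial_\varphi u|_\Sigma$ is the $L^2$ projection of $\Theta$ onto the convex set of derivatives of admissible traces, and $J_0(d)/2\pi=\int_\Sigma\Theta'B\dd\varphi$.\par\medskip

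\noindent\textit{Step 1: We bound the torque of any rotor.}\par\medskip

\noindent Let $b_1\cos(n\varphi+\gamma)$, with $b_1\geq0$, be the $n$th harmonic of $B$; we may assume $b_1>0$. As $0$ is admissible, $\int_\Sigma B^2\leq\int_\Sigma\Theta B$, so $b_1\leq I\cos\gamma$. The torque $\pi nIb_1\sin\gamma$ is thus at most $\pi nb_1\sqrt{I^2-b_1^2}$.

Since $d\leq d_\omega$, the trace of $u$ is $1$-Lipschitz for the chord distance on $\Sigma$. With $\varphi_k=(k\pi-\gamma)/n$, an integration by parts gives
$$\pi b_1=n\sum_{k=0}^{2n-1}(-1)^k\int_0^{\pi/2n}\big(u(\varphi_k+s)-u(\varphi_k-s)\big)\sin ns\dd s\leq4n^2\int_0^{\pi/2n}\sin s\sin ns\dd s=\pi\beta_n.$$
Maximizing over $b_1\leq\beta_n$ yields $T(\varrho)\leq\overline T$.\par\medskip

\noindent\textit{Step 2: We construct a rotor.}\par\medskip

\noindent Now fix $\gamma\in[0,\pi/2]$, and let $U$ be the distance to the union of the $2n$ rays with angles $\varphi_k$. Let $d(x,y)$ be the infimum of the variation of $U$ along the paths from $x$ to $y$ in $\overline\omega$. It belongs to $\K$, by the same reconnection argument as for $d_\Omega$. The V-shaped level lines of $U$ act as flux barriers, in the spirit of \cite{Kostko}.

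Consider the functions on the unit disc which equal $h_k(U)$ on the $k$th sector, with $h_k$ $1$-Lipschitz and $h_k(0)=0$. They satisfy \eqref{eq.C2} with $\lambda=1$. As $R\geq2$, they have $1$-Lipschitz extensions vanishing on $\partial D$, so they are admissible for every $\varrho$. Conversely, any admissible trace satisfies
$$|u(x)-u(y)|\leq|U(x)-U(y)|+2(1-\varrho)$$
for $x,y\in\Sigma$ in the same closed sector. As $\varrho\to1$, $B$ therefore converges to the projection of $\Theta$ onto the set of derivatives of these special traces. This set consists of the functions which are odd about the bisector in each sector and satisfy $|B(\varphi_k+s)|\leq\cos s$ for $|s|\leq\pi/2n$. The projection is
$$B(\varphi_k+s)=(-1)^k\min\big(I\cos\gamma\cos ns,\ \cos s\big),$$
and $\int_\Sigma\Theta'B$ is the quantity maximized in $\underline T$.

The last three assertions follow from $\cos ns\leq\cos s$ on $[0,\pi/2n]$ and $\beta_n\geq\beta_1=1$, by choosing $\gamma=\pi/4$, $\cos\gamma=1/I$ and $\cos\gamma=I^{-1/2}$, respectively.
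\end{proof}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent In the thin gap regime, the behaviors that can be obtained by perforating a rotor are parametrized by the convex set $\K$. The same set serves for every stator and every current waveform, with saturation and eddy currents included. It yields the existence of a relaxed optimal rotor and the convergence of the optimal torque.

These results are asymptotic, and we have proved no rate. In particular, \eqref{eq.nu} makes the knee of the magnetization curve sharp in the limit. The exponent in \eqref{eq.ell} is probably not optimal. Some condition of this kind seems unavoidable, since a slit as thin as the gap should behave as a second gap rather than as a perfect barrier. The magnets and the rim have also been kept fixed.

Finally, we do not claim that $J_0$ is concave. Still, sampling $d$ at $N$ points reduces the conditions defining $\K$ to $O(N^2)$ linear inequalities, and moving within this polytope requires neither remeshing nor nucleation of holes. It would be interesting to solve this problem numerically, and to use the resulting slit design to initialize the shape gradient algorithm of \cite{CDG}.

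\appendix
\section{Two technical results about boundary distances and potentials}\label{app}

\noindent The first lemma turns an admissible function of the limit problem into a test function for an actual design.

\begin{lemma}\label{lem.lift}
Let $0<\lambda<\mu<1$. There is $\e>0$ such that the following holds whenever $d\in\K$, $v\in\calC_d^\lambda$, $\delta\leq\e$ and $|d_\Omega-d|\leq\e$ on $\partial\omega\times\partial\omega$. First, $d_\Omega\in\K_\mu$. Second, there is $L_\delta v\in V$, uniformly Lipschitz in space, such that:
\begin{itemize}
\item $L_\delta v=v$ in the stator and the magnets, and $L_\delta v(t,r,\varphi)=v(t,1,\varphi)$ in the gap;
\item $|\nabla L_\delta v|\leq\mu$ in iron, and $\nabla L_\delta v=0$ in the air outside the gap.
\end{itemize}
In particular, $E_\delta(L_\delta v)\to E_0(v)$ as $\delta\to0$, uniformly with respect to such designs.
\end{lemma}

\begin{proof}
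We work at a fixed time, in the frame of the rotor; the formulas below preserve measurability in $t$. On $\overline\omega$, set
$$w(p)=\min_{y\in\partial\omega}\big(v(y)+\lambda d_\Omega(y,p)\big).$$
Then $w$ is $\lambda$-Lipschitz for $d_\Omega$, so $|\nabla w|\leq\lambda$, and $\nabla w=0$ in $\Omega_a$. By \eqref{eq.C2}, we have $v-\e\leq w\leq v$ on $\partial\omega$.

Let $\mathbf n$ be the outer normal to $\omega$. Reducing $s_0$ if needed, we use the coordinates $x+s\mathbf n(x)$, $x\in\partial\omega$, $0\leq s\leq s_0$, in the iron layer around $\omega$. With $\tau=\sqrt\e$, we extend $w$ by
$$w\big(x+s\mathbf n(x)\big)=\begin{cases}\big(1-\frac s\tau\big)w(x)+\frac s\tau v(x)&\text{if }0\leq s\leq\tau,\\[0.3em] v\big(x+s_0\frac{s-\tau}{s_0-\tau}\mathbf n(x)\big)&\text{if }\tau\leq s\leq s_0,\end{cases}$$
and by $w=v$ elsewhere. Both $v$ and $w$ are $\lambda$-Lipschitz along $\partial\omega$, and the normal derivative in the first strip is at most $\e/\tau=\tau$. Hence $|\nabla w|\leq\lambda+C\tau$ in the layer. For small $\e$, this shows that $w\in\calC_{d_\Omega}^\mu$.

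To make room for the gap, set
$$L_\delta v(r,\varphi)=w\Big(\rho+\frac{(1-\rho)(r-\rho)}{1-\delta-\rho},\varphi\Big)\quad\text{for }\rho<r<1-\delta.$$
Let $L_\delta v=w(1,\varphi)$ in the gap and $L_\delta v=w$ elsewhere. The gradient bound in the rim is multiplied by at most $1+C\delta$, which gives the listed properties for small $\e$. Finally, the iron contributes $O(\hat\nu_\delta(\mu)/\delta)=o(1)$ to $E_\delta(L_\delta v)$, the gap contributes $(1+O(\delta))E_0(v)$, and the other phases contribute nothing.
\end{proof}

The second lemma shows that wide enough holes act as perfect flux barriers.

\begin{lemma}\label{lem.chain}
Let $\Omega\in\calU_\ell$ and $0<\eta<\ell\leq1$. Let $u\in H^1_0(D)$ and $0\leq k\in L^2(D)$, both extended by $0$, satisfy $|\nabla u|\leq1+k$ in $D$ and $|\nabla u|\leq k$ in $\Omega_a$. Then the mollification $u_\eta$ of $u$ at scale $\eta$ satisfies, for all $x,y\in\partial\omega$,
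$$|u_\eta(x)-u_\eta(y)|\leq d_\Omega(x,y)+C\ell^{-2}\e,\qquad\text{where }\e:=\eta+\eta^{-1/2}\|k\|_{L^2(D)}.$$
\end{lemma}

\begin{proof}
Consider a segment in the unit disc. Its mollified length measure has $L^1$ norm at most $2$ and $L^\infty$ norm at most $C/\eta$. The integral of $k_\eta$ along the segment is therefore at most $C\eta^{-1/2}\|k\|_{L^2(D)}$. Hence
\begin{equation}\label{eq.hop}
|u_\eta(p)-u_\eta(q)|\leq|p-q|+C\e\quad\text{for all }p,q\in\overline\omega.
\end{equation}
Let $B\subset\Omega_a$ be a disc with radius $\ell$. On the concentric disc with radius $\ell-\eta$, we have $|\nabla u_\eta|\leq k_\eta$. Together with \eqref{eq.hop}, this bounds the oscillation of $u_\eta$ on $\overline B$ by $C\e$.

Now let $\gamma$ be a unit speed path from $x$ to $y$, with length $L$ outside $\Omega_a$, and let $\tau>0$. The set $\gamma^{-1}(\Omega_a)$ is open. Up to a set of measure at most $\tau$, it is a finite union of non overlapping closed intervals, each mapped into one disc of radius $\ell$ contained in $\Omega_a$. Listing these discs in order as $B_1,\dots,B_M$, and setting $B_0=\{x\}$, $B_{M+1}=\{y\}$, we get
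$$\sum_{i=0}^M\mathrm{dist}(B_i,B_{i+1})\leq L+\tau.$$
Whenever two non consecutive discs intersect, we delete those between them; this does not increase the sum. At the end, the discs with even index are pairwise disjoint, so $M\leq C\ell^{-2}$. Applying \eqref{eq.hop} between consecutive discs and the oscillation bound inside each of them gives $|u_\eta(x)-u_\eta(y)|\leq L+\tau+C\ell^{-2}\e$. We conclude by taking the infimum over $\tau$ and $\gamma$.
\end{proof}

\end{document}
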